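# A SHORT PROOF THAT LINEAR AND PATTERN MODELS MAKE THE SAME FIRST-ORDER PREDICTIONS UNDER NON-CONTINGENT OUTCOMES

Claude

*Autonomous unpublished manuscript*

## CHAPTER 1

## INTRODUCTION

This paper gives a short proof of a theorem of Yellott (1965) on models for probability learning. The theorem concerns experiments with independent, identically distributed outcomes. It says that the random trial increment model and the $N$ element model, once their parameters have been determined from the same two statistics in a certain class, predict the same value for every statistic in that class. The present chapter describes the models and the earlier work. Chapter 2 states the theorem and deduces it from two formulas, which are proved in Appendix A. Appendix B evaluates one statistic outside the class.

On each trial of a binary prediction experiment a subject guesses which of two outcomes will occur, and is then shown the outcome. We code the response on trial $n$ by $A_n$ and the outcome by $O_n$, both with values 0 and 1.

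**Definition.** The schedule is a *non-contingent outcome* (NCO) schedule with parameter $\pi$ if $O_n=1$ with probability $\pi$, independently of everything up to and including the response on trial $n$.

Only NCO schedules are considered below.

### Linear and Pattern Models

All the models to be compared are cases of the $c$-$\theta$-$N$ model, in which we take $0<c\le1$ and $0<\theta\le1$. There are $N$ stimulus elements, and on trial $n$ element $i$ carries a number $w_{i,n}$ in $[0,1]$. The initial vector $W=(w_{1,1},\dots,w_{N,1})$ may have any distribution. The subject samples an element $I_n$ uniformly, and makes response 1 with probability $w_{I_n,n}$. The trial is effective ($C_n=1$) with probability $c$, and

$$
w_{i,n+1}=\begin{cases}\theta O_n+(1-\theta)w_{i,n}&\text{if } I_n=i \text{ and } C_n=1,\\ w_{i,n}&\text{otherwise.}\end{cases}\tag{1.1}
$$

Under an NCO schedule, $W$ and all the variables $I_n$, $C_n$, $O_n$ are mutually independent. The responses do not enter (1.1), and they are conditionally independent given these variables.

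There are three two-parameter cases:

- $N=1$ is the *random trial increment* (RTI) model of Norman (1964).
- $\theta=1$, with initial values 0 or 1, is the *$N$ element* pattern model of Estes (1959). After a correct response the sampled element already agrees with the outcome, so (1.1) changes it only after an error.
- $c=1$ is the *$N$ element-linear* model.

### Previous Research

The theorem is equation (2.4) of Yellott (1965), who attributes the $c$-$\theta$-$N$ model to Estes. His proof solves recursions for the means, second moments and cross moments of the $w_{i,n}$. From these it computes the first-order sequential probabilities one at a time, and then, by a separate double summation, the response covariances. The expressions are finally compared across the three models, the last comparison requiring a long calculation that is not displayed. The conclusion is also reported in Yellott (1969). Our comparison is with the 1965 proof, the only one we have seen. The quantities called $\ell$ and $\rho$ below correspond to Yellott's two estimators, and the inversion (2.8) is also his.

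We instead construct the process so that, apart from an initial transient, each response is a copy of one earlier outcome. Then $\ell$ is the probability of copying the latest outcome, and $\rho$ is the limiting probability that two successive responses copy the same one. Both can be read off as products, and all the asymptotic statistics in the theorem follow from one formula. No moment recursion, ergodic theorem, or comparison of statistics model by model is needed.

The copying device has precedents. Jacobs and Lewis (1978) build discrete time series by random selection from an independent sequence, so that correlations are probabilities of selecting the same term. Tracing copied values back to their origin is also the idea of voter model duality (Holley and Liggett, 1975). In psychology, sampling individual past outcomes has been studied as an alternative to incremental averaging by Bornstein, Khaw, Shohamy, and Daw (2017). Our contribution is the use of this device to prove Yellott's theorem. No result from any of these papers is assumed.

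## CHAPTER 2

## EQUIVALENCE OF THE FIRST-ORDER PREDICTIONS FOR NON-CONTINGENT OUTCOME SCHEDULES

In this chapter we state the equivalence precisely and prove it. Throughout, $\pi$ and the initial response probability $p=P(A_1=1)$ are given, and are the same for all models.

Yellott's class $\Sigma$ consists of the statistics whose theoretical values are the following, where $a,b,x\in\{0,1\}$, $m\ge1$, and limits are taken as $n\to\infty$:

$$P(A_n=1),\qquad n=1,2,\dots\tag{2.1.1}$$

$$\lim P(A_{n+1}=1\mid O_n=x,\ A_n=a)\tag{2.1.2}$$

$$\lim P(A_{n+m}=b\mid A_n=a),\qquad \lim P(A_{n+m}=b,\ A_n=a)\tag{2.1.3}$$

$$\lim P(A_{n+m}=1\mid O_n=x)\tag{2.1.4}$$

$$\lim \operatorname{Var}(A_{n+1}+\dots+A_{n+m})\tag{2.1.5}$$

$$\lim P(A_{n+m}=1\mid O_n=\dots=O_{n+m-1}=x).\tag{2.1.6}$$

Conditioning events are understood to have positive limiting probability, as they all do when $0<\pi<1$. The existence of the limits is part of what will be proved.

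For $S_k$ in $\Sigma$, write $R_k(c,\theta)$ and $N_k(c,N)$ for its theoretical values under the RTI and $N$ element models. As in Yellott's work, $N$ is treated as a real number in these expressions when it is estimated. Suppose that a pair $S_i,S_j$ in $\Sigma$ serves to estimate both models. That is, each of the systems

$$
\begin{cases}S_i=R_i(c,\theta)\\ S_j=R_j(c,\theta)\end{cases}
\qquad\text{and}\qquad
\begin{cases}S_i=N_i(c,N)\\ S_j=N_j(c,N)\end{cases}\tag{2.2}
$$

has exactly one solution with $c,\theta\in(0,1]$ and $N\ge1$. Call the solutions $(\hat c,\hat\theta)$ and $(\tilde c,\tilde N)$. The theorem is that

$$
R_k(\hat c,\hat\theta)=N_k(\tilde c,\tilde N)\qquad\text{for every } S_k \text{ in } \Sigma,\tag{2.3}
$$

and that the same is true with the $N$ element-linear model in place of the RTI model.

To prove (2.3), consider the general $c$-$\theta$-$N$ model and put

$$
\ell=\frac{c\theta}{N},\qquad \rho=\frac1N\,(1-c\theta)\,\frac{\theta}{2-\theta}.\tag{2.4}
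$$

Appendix A shows that

$$
P(A_n=1)=\pi+(1-\ell)^{n-1}(p-\pi).\tag{2.5}
$$

It also shows that in the limit $A_n,O_n,\dots,O_{n+m-1}$ are independent, each with mean $\pi$, and that

$$
\begin{aligned}
&\lim P(A_{n+m}=1\mid A_n=a;\ O_{n+m-k}=x_k \text{ for } 1\le k\le m)\\
&\qquad=\pi+\rho(1-\ell)^{m-1}(a-\pi)+\sum_{k=1}^{m}\ell(1-\ell)^{k-1}(x_k-\pi).
\end{aligned}\tag{2.6}
$$

Equation (2.5) is (2.1.1), and (2.6) with $m=1$ is (2.1.2). By the limiting independence, removing a variable from the condition in (2.6) averages its term to zero. Keeping only $A_n$, only $O_n$, or only the outcomes therefore gives (2.1.3), (2.1.4), and (2.1.6). In particular the limiting covariance of $A_n$ and $A_{n+k}$ is $\pi(1-\pi)\rho(1-\ell)^{k-1}$, so (2.1.5) equals

$$
\pi(1-\pi)\Big[m+2\rho\sum_{k=1}^{m-1}(m-k)(1-\ell)^{k-1}\Big].\tag{2.7}
$$

Thus *every prediction in $\Sigma$ depends on $c$, $\theta$, and $N$ only through $\ell$ and $\rho$.*

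Now let $\ell$ and $\rho$ be the values for the fitted RTI model, or for the fitted $N$ element-linear model. We have $\ell>0$ and $\rho\ge0$, and $\theta/(2-\theta)\le1$ gives $\ell+\rho\le1$. For the $N$ element model, (2.4) reads $\ell=c/N$ and $\rho=(1-c)/N$. That model therefore attains the same $\ell$ and $\rho$ at

$$
c=\frac{\ell}{\ell+\rho}\in(0,1],\qquad N=\frac1{\ell+\rho}\ge1.\tag{2.8}
$$

With these parameters it agrees with the fitted model throughout $\Sigma$. In particular it reproduces $S_i$ and $S_j$, so by uniqueness (2.8) is $(\tilde c,\tilde N)$. This proves (2.3).

One may also solve (2.2) algebraically and allow the estimates to leave their natural ranges. Since (2.5)–(2.7) are polynomials in $\ell$ and $\rho$, the same argument applies whenever the solutions are unique and the denominator in (2.8) is not zero. Yellott's own solution has the same denominator.

Yellott showed, using the schedule $\pi=\frac12$, that the equivalence does not extend to second-order sequential statistics. The present method gives a simple example for other schedules. By Appendix B,

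$$
\lim E[(A_{n+1}-\pi)(A_n-\pi)(O_{n-1}-\pi)]=\pi(1-\pi)(1-2\pi)\,\ell\rho\,(2-\theta).\tag{2.9}
$$

If $\pi\ne0,\frac12,1$ and $c\theta<1$, this moment together with $\ell$ and $\rho$ determines $\theta$. It then determines the other two parameters, since $1/N=\ell+\rho(2-\theta)/\theta$ and $c=N\ell/\theta$.

## APPENDIX A

Here we derive (2.5) and (2.6) by generating the responses in a different way.

On trial $n$ let the subject search backward through trials $n-1,n-2,\dots,1$. Call trial $t$ *eligible* if $I_t=I_n$ and $C_t=1$. At each eligible trial the search stops with probability $\theta$. If it stops at $t$, put $T_n=t$ and $A_n=O_t$. If it never stops, put $T_n=0$ and let $A_n=1$ with probability $w_{I_n,1}$. All these choices use fresh independent randomness. We call $T_n$ the *source* of the response.

This is the $c$-$\theta$-$N$ model. For fix $W$ and all the $I_t,C_t,O_t$, and let $u_{i,n}$ be the probability that a search made on trial $n$ with element $i$ yields response 1. Then $u_{i,1}=w_{i,1}$. The first step of the search shows that $u_{i,n+1}=\theta O_n+(1-\theta)u_{i,n}$ if $I_n=i$ and $C_n=1$, and that $u_{i,n+1}=u_{i,n}$ otherwise. This is (1.1), so $u_{i,n}=w_{i,n}$. The responses are conditionally independent because different searches use separate randomness.

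Whether a search stops never depends on the value to be copied. Hence *the sources are independent of the outcomes and of $W$.*

Consider first a single search. Whatever the value of $I_n$, each step ends the search with probability $(1/N)\cdot c\cdot\theta=\ell$, independently of the previous steps. So $T_n$ is independent of $I_n$, and

$$
P(T_n=n-k)=\ell(1-\ell)^{k-1}\quad(1\le k<n),\qquad P(T_n=0)=(1-\ell)^{n-1}\to0.\tag{a.1}
$$

The response has mean $\pi$ given $T_n>0$, and mean $E(w_{I_n,1})=p$ given $T_n=0$. This proves (2.5).

Consider next the searches on trials $n$ and $n+m$. They have the same positive source exactly when the following four events occur. Each probability is conditional on the events listed before it.

1. The two trials sample the same element. This has probability $1/N$.
2. The later search passes the $m-1$ intervening trials. This has probability $(1-\ell)^{m-1}$.
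3. It also passes trial $n$, which is known to have the right element. This has probability $1-c\theta$.
4. From trial $n-1$ downward, where the searches have the same eligible trials, both stop at the first trial at which either stops. By (a.1) such a trial exists with probability tending to 1. Given that it exists, both stop there with probability $\theta^2/[1-(1-\theta)^2]=\theta/(2-\theta)$.

Multiplying, we obtain

$$
\lim P(T_{n+m}=T_n>0)=\rho(1-\ell)^{m-1}.\tag{a.2}
$$

Finally, let $H$ be the conditioning event in (2.6). Let $q$ be the probability that $m+1$ independent outcomes take the values $a,x_1,\dots,x_m$. By (a.1), $T_n$ and $T_{n+m}$ are both positive with probability tending to 1. Fix any possible positive values for them. Since $T_n<n$, the event $H$ prescribes the values of $m+1$ *different* outcomes, namely $O_{T_n},O_n,\dots,O_{n+m-1}$. It therefore has probability $q$, whatever these sources are. Thus $P(H)\to q$, which is the limiting independence used in Chapter 2.

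Suppose $q>0$. Given these sources and $H$, the variable $A_{n+m}-\pi$

- equals $a-\pi$ if $T_{n+m}=T_n$;
- equals $x_k-\pi$ if $T_{n+m}=n+m-k$, for $1\le k\le m$;
- otherwise has mean zero, since the outcome copied is not one of those prescribed by $H$.

Averaging over the sources and dividing by $P(H)$ gives

$$
E(A_{n+m}-\pi\mid H)=(a-\pi)P(T_{n+m}=T_n>0)+\sum_{k=1}^m(x_k-\pi)P(T_{n+m}=n+m-k)+o(1).
$$

By (a.1) and (a.2), this is (2.6).

## APPENDIX B

It remains to verify (2.9), which is not used in the proof of the theorem. Given positive sources $T_n$ and $T_{n+1}$, the product in (2.9) is a product of three centered outcomes. Its mean is zero unless all three are the same outcome, and is then $E(O_1-\pi)^3=\pi(1-\pi)(1-2\pi)$.

The event $T_{n+1}=T_n=n-1$ occurs exactly when $I_{n+1}=I_n$, the later search passes trial $n$, trial $n-1$ is eligible, and both searches stop there. For $n\ge2$ its probability is

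$$
\frac1N\cdot(1-c\theta)\cdot\frac cN\cdot\theta^2=\ell\rho(2-\theta).\tag{b.1}
$$

The probability that either source is zero tends to zero, and (2.9) follows.

## REFERENCES

Bornstein, A. M., Khaw, M. W., Shohamy, D., and Daw, N. D. Reminders of past choices bias decisions for reward in humans. *Nature Communications*, 2017, **8**, 15958.

Estes, W. K. Component and pattern models with Markovian interpretations. In R. R. Bush and W. K. Estes (Eds.), *Studies in mathematical learning theory*. Stanford: Stanford University Press, 1959.

Holley, R. A., and Liggett, T. M. Ergodic theorems for weakly interacting infinite systems and the voter model. *Annals of Probability*, 1975, **3**, 643–663.

Jacobs, P. A., and Lewis, P. A. W. Discrete time series generated by mixtures. I: Correlational and runs properties. *Journal of the Royal Statistical Society, Series B*, 1978, **40**, 94–105.

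Norman, M. F. Incremental learning on random trials. *Journal of Mathematical Psychology*, 1964, **1**, 336–350.

Yellott, J. I., Jr. *Some effects of noncontingent success in human probability learning.* Technical Report No. 89, Institute for Mathematical Studies in the Social Sciences, Stanford University, 1965.

Yellott, J. I., Jr. Probability learning with noncontingent success. *Journal of Mathematical Psychology*, 1969, **6**, 541–575.
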